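\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Gradient Bounds for Fourier Recurrent Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier Recurrent Unit (FRU) of Zhang, Lin, Song and Dhillon was designed to keep gradients from vanishing or exploding. Its main guarantee states that, for the identity activation and recurrent weights of norm $\sigma$, back-propagation changes the gradient norm by a factor between $e^{-2\sigma}$ and $e^{\sigma}$. The proof treats one frequency, and with $K$ frequencies it loses a factor $\sqrt K$ in the exponent. We determine the worst case for the full nonlinear unit. For every nondegenerate choice of frequencies and phases, the largest growth and the largest decay are both $\exp(\Theta(\sigma\sqrt{K_\sigma}))$. Here $K_\sigma$ is the largest $k$ such that $k$ frequencies fit in a window of length $\max\{1,\sigma\sqrt k\}$. For orthogonal cosines of mean square $1/2$ we find the optimal growth constant, $e^{\sigma^2/4}+(e^{\sigma^2/2}-1)^{1/2}$, valid for every length, width and number of frequencies. Linear units approach this constant, so the original bounds do not extend to many frequencies.
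\end{abstract}

\section{Introduction}

Back-propagation through a recurrent network multiplies one Jacobian per time step. Over $T$ steps the product can become exponentially large or small, which makes distant dependencies hard to learn~\cite{BSF94}. The Fourier Recurrent Unit~\cite{ZLSD18} counters this by accumulating the hidden states against $K$ cosines with step size $1/T$. The gradient theorem of~\cite[Section 5]{ZLSD18} asserts that, when the activation is the identity,
\begin{equation}\label{eq:old}
e^{-2\sigma}\Big\|\frac{\partial L}{\partial u^{(T)}}\Big\|\le\Big\|\frac{\partial L}{\partial u^{(T_0)}}\Big\|\le e^{\sigma}\Big\|\frac{\partial L}{\partial u^{(T)}}\Big\|.
\end{equation}
Here $u^{(t)}$ is the state, $L$ is the loss, and $\sigma$ is the norm of the product of the two recurrent weight matrices.

The proof of \eqref{eq:old} replaces the matrix of cosines by a single cosine. The expressive power of the unit, however, comes from using many frequencies. The matrix of cosines can then have norm $\sqrt K$, and the same argument gives only $e^{\pm O(\sigma\sqrt K)}$. If $K$ grows with $T$, this is no longer a bound independent of the length.

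We find out how much of this loss is real. Our contributions are as follows.
\begin{itemize}
\item We bound the gradient ratio of the nonlinear FRU between $e^{-15\Lambda}$ and $e^{5\Lambda}$, where $\Lambda=\sigma\sqrt{K_\sigma}$ and $K_\sigma$ counts only frequencies that are close together. We prove that the exponent $\Lambda$ is optimal up to a constant factor, on both sides, for \emph{each} nondegenerate choice of frequencies and phases and for each of the usual nonlinear activations (Theorem~\ref{thm:main}).
\item We bound the growth by
\[
G(s)=e^{s^2/2}+\sqrt{e^{s^2}-1},\qquad s=\sigma\sqrt\beta,
\]
where $\beta$ is the largest eigenvalue of the Gram matrix of the cosines. The decay obeys the same bound up to a correction that disappears as $T\to\infty$. The function $G$ is optimal on both sides (Theorem~\ref{thm:exact}).
\item We show that \eqref{eq:old} fails for linear units with many frequencies, even orthogonal ones. For the frequencies $0,1,\dots,K-1$ with zero phases and large $\sigma$, the correct exponent in the linear case has order $\min\{\sigma^2,\sigma\sqrt K\}$ (Proposition~\ref{prop:linear}).
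\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:fru} describes the model. Section~\ref{sec:basis} proves two estimates for the cosines on short time intervals. Section~\ref{sec:grad} contains the gradient bounds, and Section~\ref{sec:examples} evaluates them for common frequency sets. Section~\ref{sec:conclusion} lists the questions left open.

\section{Related Work}\label{sec:related}

The closest result is \eqref{eq:old}. Its method is to bound each factor of the Jacobian separately. The same method handles nonlinear residual updates, as in FastRNN~\cite{KSB18} and invertible residual networks~\cite{BGC19}. Applied to FRU, it gives \eqref{eq:step} below. We know of no better earlier bound for FRU, and of no earlier matching lower bound.

Later work obtained gradient guarantees for other architectures. HiPPO~\cite{GDE20} recovers the FRU update within a framework of online projections. It proves that the gradient of its scaled Legendre memory at time $t$ with respect to a past input has order $1/t$. That statement concerns the linear memory operator, without feedback from the memory to its input. UnICORNN~\cite{RM21} has gradient bounds for layers of uncoupled nonlinear oscillators. For residual networks with $T$ layers of independent random weights, the step size can be as large as $1/\sqrt T$~\cite{ZYY19}. An FRU with $T$ orthogonal cosines has steps of that size, and our bounds hold for it with arbitrary shared weights.

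We use several classical ideas. Lemma~\ref{lem:sieve} is Gallagher's proof of the large sieve inequality~\cite{Gal67}, with multiplicities. Claim~\ref{cla:dilation} starts from the standard dilation of a contraction to an isometry~\cite{Hal50}. A quadratic exponent like that of $G$ appears in Carleman's inequality $\|(I-V)^{-1}\|\le\exp((1+\|V\|_F^2)/2)$ for nilpotent $V$; see~\cite{Ban04}. In our setting the Frobenius norm would introduce a dependence on the width. Bounding a Jacobian by counting the intervals of a greedy partition is an idea of Cass, Litterer and Lyons~\cite{CLL13}, and we use such a count for lower bounds as well. Finally, reading iterated sums off a product of triangular matrices, as in Claim~\ref{cla:chain}, is a standard device from the theory of iterated integrals.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$. Vectors carry the Euclidean norm and matrices the spectral norm, and $\otimes$ is the Kronecker product. An \emph{interval} is a set of consecutive time steps. The relation $f\eqsim g$ means that $f/g$ lies between two positive absolute constants. Throughout, $T\ge2$ and $\sigma>0$.

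\section{Fourier Recurrent Unit}\label{sec:fru}

\paragraph{Update rule.} For $t\in[T]$, the unit of~\cite{ZLSD18} computes
\begin{equation}\label{eq:fru}
\begin{aligned}
g^{(t)}&=\phi(W_1u^{(t-1)}+b_1),\\
h^{(t)}&=\phi(W_2g^{(t)}+Ux^{(t-1)}+b_2),\\
u^{(t)}&=u^{(t-1)}+\tfrac1T C^{(t)}h^{(t)}.
\end{aligned}
\end{equation}
It has $K=mM$ real frequencies $f_k$ with phases $\theta_k$. The vector $h^{(t)}$ consists of $m$ blocks of dimension $d$. Block $i$ is multiplied by the $M$ cosines with indices $k\equiv i\pmod m$, which we call the $i$-th \emph{bank}. Let $c_i(t)\in\R^M$ list the values $\cos(2\pi f_kt/T+\theta_k)$ in this bank. After a permutation of the coordinates of $u$,
\[
C^{(t)}=\diag\big(c_1(t)\otimes I_d,\dots,c_m(t)\otimes I_d\big),\qquad\text{so that}\quad \|C^{(t)}\|\le\sqrt M .
\]
Little is lost by thinking of a single bank, with $m=1$ and $M=K$.

\paragraph{Jacobians.} Let $A_t=\partial h^{(t)}/\partial u^{(t-1)}$. Then $A_t=D_2^{(t)}W_2D_1^{(t)}W_1$, where the diagonal matrices $D_1^{(t)},D_2^{(t)}$ hold the slopes of $\phi$. We say that the unit has \emph{gain at most $\sigma$} if $\|A_t\|\le\sigma$ for all $t$. For the identity activation we may take $\sigma=\|W_2W_1\|$, which is the parameter in \eqref{eq:old}. For a $1$-Lipschitz activation we may take $\sigma=\|W_1\|\|W_2\|$, with any slope in $[-1,1]$ assigned at a kink.

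For an interval $S=\{T_0+1,\dots,T_1\}$, define
\[
J_S=\big(I+\tfrac1TC^{(T_1)}A_{T_1}\big)\cdots\big(I+\tfrac1TC^{(T_0+1)}A_{T_0+1}\big),\qquad J=J_{[T]}.
\]
If $T_1=T$ and $L=L(u^{(T)})$, then $\partial L/\partial u^{(T_0)}=J_S^\top\,\partial L/\partial u^{(T)}$. When $\partial L/\partial u^{(T)}\neq0$, the \emph{gradient ratio}
\[
\Gamma(T_0)=\Big\|\frac{\partial L}{\partial u^{(T_0)}}\Big\|\Big/\Big\|\frac{\partial L}{\partial u^{(T)}}\Big\|
\]
therefore lies between $\|J_S^{-1}\|^{-1}$ and $\|J_S\|$. Both ends are attained by linear losses.

\section{Fourier Basis on Short Intervals}\label{sec:basis}

For an interval $S$, define the \emph{Bessel constant}
\[
\beta(S)=\Big\|\frac1T\sum_{t\in S}C^{(t)}C^{(t)\top}\Big\|=\max_{i\in[m]}\Big\|\frac1T\sum_{t\in S}c_i(t)c_i(t)^\top\Big\|.
\]
Let $\nu(R)$ be the largest number of frequencies of one bank, counted with multiplicity, that lie modulo $T$ in a closed window of length $R$.

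\begin{definition}
The \emph{effective number of frequencies} at gain $\sigma$ is
\[
K_\sigma=\max\big\{k\in[M]:\ \nu(\max\{1,\sigma\sqrt k\})\ge k\big\}.
\]
We put $\Lambda=\sigma\sqrt{K_\sigma}$ and $R_\sigma=\max\{1,\Lambda\}$.
\end{definition}

The number $k=\nu(R_\sigma)$ is at least $K_\sigma$. Since $\nu$ is nondecreasing, this $k$ belongs to the set in the definition. Hence
\begin{equation}\label{eq:fixed}
\nu(R_\sigma)=K_\sigma .
\end{equation}

We call the cosines \emph{nondegenerate} if $\frac1T\sum_{t=1}^T\cos^2(2\pi f_kt/T+\theta_k)\ge\frac14$ for every $k$. This rules out cosines that almost vanish at all time steps, and it is needed only for lower bounds. The inequality holds for every phase when $\frac12\le f_k\le\frac{T-1}2$, because then
\[
\Big|\sum_{t=1}^Te^{4\pi\ii f_kt/T}\Big|\le\frac1{\sin(2\pi f_k/T)}\le\frac T2 .
\]
It also holds when $f_k=\theta_k=0$.

\subsection{Spread Frequencies Have a Small Bessel Constant}

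\begin{lemma}\label{lem:sieve}
For every nonempty interval $S$ and every $0<R<T$,
\[
\beta(S)\le\nu(R)\Big(\frac1R+\frac{\pi(|S|-1)}T\Big).
\]
\end{lemma}

Appendix~\ref{app:basis} gives the short classical proof.

\subsection{Clustered Frequencies Allow Large Increments}

By \eqref{eq:fixed}, some bank has $K_\sigma$ frequencies in a window of length $R_\sigma$. Fix such a cluster. Let $c(t)$ be the cosine vector of its bank, and let $\bar c(t)$ be $c(t)$ with the entries outside the cluster set to zero. For $S\subseteq[T]$ define
\begin{equation}\label{eq:rho}
\rho(S)=\max_{v}\frac\sigma T\sum_{t\in S}|\langle v,c(t)\rangle|=\max_{\xi\in\{\pm1\}^S}\Big\|\frac\sigma T\sum_{t\in S}\xi_t\bar c(t)\Big\|,
\end{equation}
where $v$ ranges over the unit vectors supported on the cluster. For disjoint $S$ and $S'$,
\begin{equation}\label{eq:super}
\rho(S)\le\Lambda|S|/T,\qquad \rho(S\cup S')^2\ge\rho(S)^2+\rho(S')^2 .
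\end{equation}
The first inequality uses $\|\bar c(t)\|\le\sqrt{K_\sigma}$. The second uses $\max_\pm\|y\pm y'\|^2\ge\|y\|^2+\|y'\|^2$.

\begin{lemma}\label{lem:cluster}
Suppose the cosines are nondegenerate and $\Lambda\le T/2$. Then $\rho([T])\ge\min\{\Lambda,1\}/60$. Moreover, if $\tau>0$ and $\Lambda\ge\Lambda_0:=7200(\tau^2+1)$, then there are $N\ge\Lambda/\Lambda_0$ disjoint intervals $S_1,\dots,S_N$ with $\rho(S_j)\ge\tau$.
\end{lemma}

\begin{proof}
Write $k=K_\sigma$ and $R=R_\sigma$. Adding multiples of $T$ to the frequencies does not change $c(t)$. We may thus assume that there is $f_*$ with $|f_l-f_*|\le R/2$ for all $l$ in the cluster. Cut $[T]$ into $p\le\lceil13R\rceil\le14R$ intervals $P_1,\dots,P_p$ of at most $\lceil T/(13R)\rceil$ steps each.

Fix $j$. Let $t_*$ be the midpoint of $P_j$, and put $\vartheta_l=2\pi f_lt_*/T+\theta_l$. For $t\in P_j$ we have $|t-t_*|\le T/(26R)$, and so
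\[
\Big|\cos\Big(\frac{2\pi f_lt}T+\theta_l\Big)-\cos\Big(\frac{2\pi f_*(t-t_*)}T+\vartheta_l\Big)\Big|\le\frac\pi{26}<\frac18
\]
for $l$ in the cluster. Hence $\bar c(t)$ is within distance $\sqrt k/8$ of the span of the two vectors $(\cos\vartheta_l)_l$ and $(\sin\vartheta_l)_l$, taken with support on the cluster. This span has an orthonormal basis $\mathcal B_j$ with at most two elements, and
\[
\|\bar c(t)\|\le\sum_{v\in\mathcal B_j}|\langle v,c(t)\rangle|+\frac{\sqrt k}8\qquad(t\in P_j).
\]
Sum this over all $t$. Nondegeneracy and the inequality $\|\bar c(t)\|\ge\|\bar c(t)\|^2/\sqrt k$ give
\[
\frac\Lambda4\le\frac\sigma T\sum_{t=1}^T\|\bar c(t)\|\le2\sum_{j=1}^p\rho(P_j)+\frac\Lambda8 .
\]
So $\sum_j\rho(P_j)\ge\Lambda/16$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:mass}
\sum_{j=1}^p\rho(P_j)^2\ge\frac{\Lambda^2}{256\cdot14R}\ge\frac{\Lambda^2}{3600R}.
\end{equation}
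With \eqref{eq:super}, this proves the first assertion.

For the second assertion we have $R=\Lambda$, and $\rho(P_j)\le\frac1{13}+\frac\Lambda T<1$. Merge the $P_j$ from left to right, closing a group as soon as its sum of $\rho(P_j)^2$ reaches $\tau^2$. Let $S_1,\dots,S_N$ be the closed groups. By \eqref{eq:super}, each has $\rho(S_j)\ge\tau$. Every group, including a possible unfinished one, has sum less than $\tau^2+1$. Thus \eqref{eq:mass} gives $N+1\ge2\Lambda/\Lambda_0$, and so $N\ge\Lambda/\Lambda_0$.
\end{proof}

\section{Vanishing and Exploding Gradients}\label{sec:grad}

We first record the known bound as a baseline. We then give the optimal bound in terms of $\beta$, and use it to treat each set of frequencies.

\paragraph{Gradient step by step.} Put $\kappa=\sigma\sqrt M/T$. At gain at most $\sigma$, each factor of $J_S$ has its singular values in $[1-\kappa,1+\kappa]$. For $\kappa\le1/2$ we have $1-\kappa\ge e^{-2\kappa}$, so
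\begin{equation}\label{eq:step}
e^{-2\sigma\sqrt M}\le\Gamma(T_0)\le e^{\sigma\sqrt M}.
\end{equation}
This is the argument of~\cite{ZLSD18}, and the case $M=1$ is \eqref{eq:old}. Any lower bound needs a restriction on $\kappa$, since a factor can be singular when $\kappa=1$.

\paragraph{Gradient for a given Bessel constant.} The triangle inequality in \eqref{eq:step} ignores that different time steps write into different directions of the state. The next theorem takes this into account.

\begin{theorem}\label{thm:exact}
Let $G(s)=e^{s^2/2}+\sqrt{e^{s^2}-1}$.
\begin{enumerate}
\item[(a)] Consider an FRU of gain at most $\sigma$ and an interval $S$, and put $s=\sigma\sqrt{\beta(S)|S|/T}$. Then
\[
\|J_S\|\le G(s),\qquad\text{and if $\kappa<1$,}\qquad\|J_S^{-1}\|\le G\Big(\frac s{1-\kappa}\Big).
\]
\item[(b)] Fix $\sigma$, and take $m=1$, $K=d=T$, $f_k=k$ and $\theta_k=-\pi/4$. These cosines are orthogonal, with $\beta([T])=1/2$. There are two sequences of linear FRUs with these cosines and with $\|W_2W_1\|=\sigma$ such that, as $T\to\infty$, the first has $\|J\|\to G(\sigma/\sqrt2)$ and the second has $\|J^{-1}\|\to G(\sigma/\sqrt2)$.
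\end{enumerate}
\end{theorem}

Part (a) rests on the following claim.

\begin{claim}\label{cla:dilation}
Let $B_1,\dots,B_n$ be matrices with $\|\sum_jB_jB_j^\top\|\le1$. Suppose that $\delta_j=\delta_{j-1}+B_j\eta_j$ and $\|\eta_j\|\le\epsilon\|\delta_{j-1}\|$ for $j\in[n]$. Then $\|\delta_n\|\le G(\epsilon\sqrt n)\|\delta_0\|$.
\end{claim}

\begin{proof}
The matrix $B=[B_1\ \cdots\ B_n]$ has norm at most $1$, so
\[
V=[V_1\ \cdots\ V_n]=\begin{bmatrix}B\\(I-B^\top B)^{1/2}\end{bmatrix}
\]
has orthonormal columns. Let $z_0=(\delta_0,0)$, $z_j=z_{j-1}+V_j\eta_j$ and $r_j=\|z_j\|$. The upper block of $z_j$ is $\delta_j$. Hence $\|\delta_j\|\le r_j$ and $\|\eta_j\|\le\epsilon r_{j-1}$.

Orthogonality gives $V_j^\top z_{j-1}=V_j^\top z_0$. It also shows that the numbers $a_j=\|V_j^\top z_0\|$ satisfy $\sum_ja_j^2\le r_0^2$. With $q=1+\epsilon^2$, we obtain
\[
r_j^2=r_{j-1}^2+2\langle V_j^\top z_0,\eta_j\rangle+\|\eta_j\|^2\le qr_{j-1}^2+2\epsilon a_jr_{j-1}\le(\sqrt q\,r_{j-1}+\epsilon a_j)^2 .
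\]
Iterate this, and apply the Cauchy--Schwarz inequality with $\epsilon^2\sum_{j=1}^nq^{n-j}=q^n-1$:
\[
r_n\le q^{n/2}r_0+\epsilon\sum_{j=1}^nq^{(n-j)/2}a_j\le\big(q^{n/2}+\sqrt{q^n-1}\big)r_0 .
\]
Finally, $q^n\le e^{n\epsilon^2}$ and $r_0=\|\delta_0\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Write $\beta=\beta(S)$. If $\beta=0$, then $J_S=I$. Otherwise, propagate a vector by $\delta_t=(I+\frac1TC^{(t)}A_t)\delta_{t-1}$ for $t\in S$. Claim~\ref{cla:dilation} applies with
\[
B_t=C^{(t)}/\sqrt{\beta T},\qquad\eta_t=\sqrt{\beta/T}\,A_t\delta_{t-1},\qquad\epsilon=\sigma\sqrt{\beta/T},
\]
and it gives $\|J_S\|\le G(s)$. If $\kappa<1$, then $\|\delta_t\|\ge(1-\kappa)\|\delta_{t-1}\|$. Thus $\delta_{t-1}=\delta_t+B_t(-\eta_t)$ with $\|\eta_t\|\le\frac\epsilon{1-\kappa}\|\delta_t\|$. Applying the claim to the reversed sequence bounds $\|J_S^{-1}\|$.

(b) Let $c(t)$ be the cosine vector of the only bank. For $t,t'\in[T]$,
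\[
\langle c(t),c(t')\rangle=\frac12\sum_{k=1}^T\Big(\cos\frac{2\pi k(t-t')}T+\sin\frac{2\pi k(t+t')}T\Big)=\frac T2\,\mathbf 1_{t=t'} .
\]
So the vectors $q_t=\sqrt{2/T}\,c(t)$ form an orthonormal basis of $\R^T$, and $\frac1T\sum_tc(t)c(t)^\top=\frac12I$.

Put $s=\sigma/\sqrt2$, and let $e_1,\dots,e_T$ be the standard basis. Given $z_0\in\R^T$, define
\begin{equation}\label{eq:z}
z_t=z_{t-1}+\frac s{\sqrt T}\|z_{t-1}\|e_t\qquad(t\in[T]).
\end{equation}
We embed this nonlinear trajectory in a linear FRU. Choose unit vectors $\xi_t$ with $z_{t-1}=\|z_{t-1}\|\xi_t$. Let $Q$ be the matrix with the orthonormal columns $q_t\otimes\xi_t$, and set $W_1=\sigma Q^\top$ and $W_2=I$. Then $\|W_2W_1\|=\sigma$, and
\[
\Big(I+\frac1TC^{(t)}W_1\Big)Qz_{t-1}=Qz_{t-1}+\frac s{\sqrt T}\,q_t\otimes z_{t-1}=Qz_t .
\]
Hence $JQz_0=Qz_T$. The starting vectors are supplied by the next claim, which is proved in Appendix~\ref{app:grad}.

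\begin{claim}\label{cla:euler}
For either sign, there are starting vectors $z_0\in\R^T$ in \eqref{eq:z} such that $\|z_0\|\to1$ and $\|z_T\|\to G(s)^{\pm1}$ as $T\to\infty$.
\end{claim}

The plus sign gives $\liminf\|J\|\ge G(s)$, and the minus sign gives $\liminf\|J^{-1}\|\ge G(s)$. Since $\kappa=\sigma/\sqrt T\to0$, part (a) gives the matching upper limits.
\end{proof}

We have $G(\sigma/\sqrt2)>e^{\sigma^2/4}$. So, for the multi-frequency rule \eqref{eq:fru}, the upper bound in \eqref{eq:old} fails for every $\sigma\ge4$, and the lower bound fails for every $\sigma\ge8$.

\paragraph{Gradient for given frequencies.} Call $\phi$ \emph{properly nonlinear} if it is $1$-Lipschitz and is continuously differentiable near two points at which its slopes differ. ReLU, leaky ReLU, $\tanh$ and the sigmoid are examples. The following is our main result.

\begin{theorem}\label{thm:main}
Fix the frequencies and phases. Suppose $T\ge2\sigma\sqrt M$, and let $\Lambda=\sigma\sqrt{K_\sigma}$.
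\begin{enumerate}
\item[(a)] For every FRU of gain at most $\sigma$, every loss $L(u^{(T)})$ and every $0\le T_0\le T$,
\[
e^{-\min\{15\Lambda,\,2\sigma\sqrt M\}}\Big\|\frac{\partial L}{\partial u^{(T)}}\Big\|\le\Big\|\frac{\partial L}{\partial u^{(T_0)}}\Big\|\le e^{\min\{5\Lambda,\,\sigma\sqrt M\}}\Big\|\frac{\partial L}{\partial u^{(T)}}\Big\| .
\]
\item[(b)] Let $\phi$ be properly nonlinear, let the cosines be nondegenerate, and let $d\ge\Lambda+2$. There are weights with $\|W_1\|\|W_2\|=\sigma$, an input sequence and a linear loss such that $\Gamma(0)\ge e^{c_\phi\Lambda}$. There is another such choice with $\Gamma(0)\le e^{-c_\phi\Lambda}$. The constant $c_\phi>0$ depends only on $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (a)]
Let $R=R_\sigma$, and note that $R\le T/2$. Cut $S=\{T_0+1,\dots,T\}$ into at most $\lceil R\rceil\le2R$ intervals $S_j$ of at most $\lceil T/R\rceil$ steps each. Lemma~\ref{lem:sieve} and \eqref{eq:fixed} give $\beta(S_j)\le(1+\pi)K_\sigma/R$. Therefore the numbers $s_j=\sigma\sqrt{\beta(S_j)|S_j|/T}$ satisfy
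\[
\sum_js_j^2\le\frac{(1+\pi)\Lambda^2}R\le4.15\Lambda,\qquad\sum_js_j\le\Big(2R\cdot\frac{(1+\pi)\Lambda^2}R\Big)^{1/2}\le2.88\Lambda .
\]
Also, $G(s)=e^{s^2/2}(1+\sqrt{1-e^{-s^2}})\le e^{s+s^2/2}$. Apply Theorem~\ref{thm:exact}(a) on each $S_j$, with $\kappa\le1/2$, to get
\[
\log\|J_S\|\le\sum_j\Big(s_j+\frac{s_j^2}2\Big)\le5\Lambda,\qquad\log\|J_S^{-1}\|\le\sum_j(2s_j+2s_j^2)\le15\Lambda .
\]
The other terms in the two minima come from \eqref{eq:step}.
\end{proof}

For part (b), we pass a signal along a chain of hidden coordinates and let each link amplify it on its own interval. Fix a bank with cosine vector $c(t)$, and let $1\le N\le d-1$. Let $e_0,\dots,e_N$ be distinct coordinate vectors in the block of $h$ that feeds this bank. Given unit vectors $v_0,\dots,v_N\in\R^M$, the state vectors $w_j=v_j\otimes e_j$ are orthonormal. Hence the matrix
\begin{equation}\label{eq:W}
W=\sigma\sum_{j=1}^Ne_jw_{j-1}^\top
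\end{equation}
has norm $\sigma$. Appendix~\ref{app:grad} proves the following expansion.

\begin{claim}\label{cla:chain}
Suppose $A_t=D_tW$, where $D_t$ is diagonal and $D_te_j=\lambda_j(t)e_j$. Put $\psi_j(t)=\frac\sigma T\lambda_j(t)\langle v_j,c(t)\rangle$ and
\[
\Psi_+=\sum_{1\le t_1<\dots<t_N\le T}\ \prod_{j=1}^N\psi_j(t_j),\qquad\Psi_-=\sum_{T\ge t_1\ge\dots\ge t_N\ge1}\ \prod_{j=1}^N\psi_j(t_j).
\]
Then $J$ is invertible, and $\|J^{\pm1}\|\ge\max\{|\Psi_\pm|,\ 1+|\Psi_\pm|/2\}$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $a=\phi'(\zeta_1)$ and $b=\phi'(\zeta_2)$ be the two different slopes, named so that $a\ne0$. Put $\gamma=|a^2-ab|/2\in(0,1]$. We work in the bank used to define $\rho$.

\emph{Step 1: the inputs control the slopes.} Take $W$ as in \eqref{eq:W}, and prescribe vectors $y_1,\dots,y_T$ with entries in $\{\zeta_1,\zeta_2\}$. For $\epsilon>0$, let
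\[
W_1=\epsilon W,\quad W_2=\epsilon^{-1}I,\quad U=I,\quad b_1=\zeta_1\mathbf 1,\quad b_2=-\epsilon^{-1}\phi(\zeta_1)\mathbf 1,\quad u^{(0)}=0,
\]
and feed the inputs $x^{(t-1)}=y_t-W_2g^{(t)}-b_2$. Then $\|W_1\|\|W_2\|=\sigma$ and $h^{(t)}=\phi(y_t)$, so the states do not depend on $\epsilon$. As $\epsilon\to0$, the inputs stay bounded and $D_1^{(t)}\to aI$. Hence $A_t\to a\diag(\phi'(y_t))W$.

It follows that, for any functions $\lambda_j:[T]\to\{a^2,ab\}$, the matrix $J$ of Claim~\ref{cla:chain} is a limit of Jacobians of admissible FRUs. Since $J$ is invertible, the inverses converge too. So it suffices to bound these limiting matrices and then halve the constant.

\emph{Step 2: choosing the slopes.} Let $S_1,\dots,S_N$ be disjoint intervals, numbered from left to right. Let $v_j$ attain $\rho(S_j)$ in \eqref{eq:rho}, and let $v_0$ be arbitrary. For each $j$, choose $\lambda_j^0,\lambda_j^1:[T]\to\{a^2,ab\}$ with
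\[
\lambda_j^0(t)-\lambda_j^1(t)=2\gamma\,\mathbf 1_{t\in S_j}\sign\langle v_j,c(t)\rangle .
\]
The sum $\Psi_+$ is linear in each $\lambda_j$, and every tuple in $S_1\times\dots\times S_N$ is increasing. Therefore
\[
\sum_{\iota\in\{0,1\}^N}(-1)^{\iota_1+\dots+\iota_N}\,\Psi_+(\lambda_1^{\iota_1},\dots,\lambda_N^{\iota_N})=\prod_{j=1}^N2\gamma\rho(S_j).
\]
One of the $2^N$ choices thus has
\begin{equation}\label{eq:product}
|\Psi_+|\ge\prod_{j=1}^N\gamma\rho(S_j).
\end{equation}
Numbering the intervals from right to left gives a choice with the same bound for $|\Psi_-|$.

\emph{Step 3: choosing the intervals.} Put $\tau=e/\gamma$ and $\Lambda_0=7200(\tau^2+1)$. If $\Lambda\ge\Lambda_0$, take the intervals of Lemma~\ref{lem:cluster}. By \eqref{eq:super}, $N\le N\tau\le\sum_j\rho(S_j)\le\Lambda$, so the chain fits in dimension $d$. For the respective choices of Step 2, Claim~\ref{cla:chain} and \eqref{eq:product} give
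\[
\log\|J^{\pm1}\|\ge N\ge\Lambda/\Lambda_0 .
\]
If $\Lambda<\Lambda_0$, take $N=1$ and $S_1=[T]$. The first assertion of Lemma~\ref{lem:cluster} then gives
\[
\log\|J^{\pm1}\|\ge\log\Big(1+\frac{\gamma\min\{\Lambda,1\}}{120}\Big)\ge\frac{\gamma\Lambda}{240\Lambda_0}.
\]
In both cases $c_\phi=\gamma/(480\Lambda_0)$ works.
\end{proof}

\paragraph{Gradient of linear FRU.} Part (b) does not hold for the identity activation. With the single frequency $T/2$, phase zero and even $T$, we have $J=(I-(W_2W_1)^2/T^2)^{T/2}$, which tends to $I$. For the standard cosine basis, however, linear units already reach the exponent of Theorem~\ref{thm:main}. They do so with weights that do not depend on $T$.

\begin{proposition}\label{prop:linear}
Let $m=1$, $f_k=k-1$ and $\theta_k=0$ for $k\in[K]$. Suppose $N=\lfloor\min\{\sigma^2,\sigma\sqrt K\}/3000\rfloor\ge1$. There are two linear FRUs with $d=N+1$ and $\|W_2W_1\|=\sigma$ such that, for every $T\ge N$, the first has $\|J\|\ge e^N$ and the second has $\|J^{-1}\|\ge e^N$.
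\end{proposition}

\begin{proof}
Let $k=\min\{K,N\}$. The Fej\'er kernel
\[
F(x)=1+2\sum_{l=1}^{k-1}\Big(1-\frac lk\Big)\cos2\pi lx=\frac1k\Big(\frac{\sin\pi kx}{\sin\pi x}\Big)^2
\]
is nonnegative, and it is at least $4k/\pi^2$ for $|x|\le1/(2k)$. For $j\in[N]$ put $x_j=(j-\frac12)/N$. The function $\frac12(F(x-x_j)+F(x+x_j))$ is a linear combination of the $\cos2\pi lx$ with $0\le l<k$. Its coefficient vector has norm at most $2\sqrt k$. Let $v_j\in\R^K$ be this vector, normalized.

Then $\langle v_j,c(t)\rangle\ge0$ for all $t$. On the interval $S_j=\{t:(j-1)/N<t/T\le j/N\}$ we have $\langle v_j,c(t)\rangle\ge\sqrt k/\pi^2$, and $|S_j|\ge\lfloor T/N\rfloor\ge T/(2N)$. Take $W_1=W$ from \eqref{eq:W} and $W_2=I$. Claim~\ref{cla:chain} applies with $\lambda_j\equiv1$, and every term of $\Psi_+$ is nonnegative. Keeping only the tuples in $S_1\times\dots\times S_N$ gives
\[
\|J\|\ge\Psi_+\ge\Big(\frac{\sigma\sqrt k}{2\pi^2N}\Big)^N\ge e^N,
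\]
because $\sigma\sqrt k/N\ge\sqrt{3000}>2\pi^2e$. Reversing the order of $v_1,\dots,v_N$ gives the same bound for $\Psi_-$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:exact}(a) holds for arbitrary matrices $C^{(t)}$, with $\kappa=\sigma\max_t\|C^{(t)}\|/T$ and the same proof. In particular it covers polynomial and wavelet bases. The upper and lower bounds of both theorems use the inner network only through $\|A_t\|\le\sigma$, so they also hold when that network is deeper.
\end{remark}

\section{Examples}\label{sec:examples}

Take one bank, arbitrary phases, and frequencies in $[1,T/4]$, so that the cosines are nondegenerate. To find $K_\sigma$, compare $\max\{1,\sigma\sqrt k\}$ with the length of the shortest window that holds $k$ frequencies. By Theorem~\ref{thm:main}, the last column below is the order of the worst-case value of $|\log\Gamma|$, up to a factor depending only on $\phi$.

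\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Frequencies & Shortest window & $K_\sigma\eqsim$ & $\Lambda\eqsim$\\
\hline
all within distance $1$ & at most $1$ & $K$ & $\sigma\sqrt K$\\
$f_k=k$ & $k-1$ & $\min\{K,1+\sigma^2\}$ & $\min\{\sigma\sqrt K,\ \sigma+\sigma^2\}$\\
$f_k=k^2$ & $k^2-1$ & $\min\{K,1+\sigma^{2/3}\}$ & $\min\{\sigma\sqrt K,\ \sigma+\sigma^{4/3}\}$\\
$f_k=2^k$ & $2^k-2$ & $\min\{K,\log(2+\sigma)\}$ & $\sigma\sqrt{\min\{K,\log(2+\sigma)\}}$\\
\hline
\end{tabular}
\end{center}

The step-by-step bound gives $\sigma\sqrt K$ in every row. In the last three rows the true exponent stays bounded as $K\to\infty$.

For distinct integer frequencies in $(0,T/2)$, the cosines are orthogonal for all phases, and $\beta(S)\le\beta([T])=1/2$. Theorem~\ref{thm:exact} then gives
\[
\Gamma(T_0)\le e^{\sigma^2/4}+\sqrt{e^{\sigma^2/2}-1}
\]
for all $K$, $d$ and $T$. At $\sigma=1$ this is less than $2.1$. For comparison, \eqref{eq:old} gives $e$ for one frequency, and \eqref{eq:step} gives $e^{10}$ for a hundred.

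\section{Conclusion}\label{sec:conclusion}

The worst-case gradient of a nonlinear FRU is determined by its densest cluster of frequencies, measured at a scale set by the gain. Well-separated frequencies can be added without limit at bounded cost. For orthogonal cosines, the optimal constant has a closed form.

Some questions remain. The constants in Theorem~\ref{thm:main} are not optimized. Its lower bounds use width at least $\Lambda+2$ and specially chosen weights and inputs, so they do not describe very narrow units or typical trained ones. For the identity activation we have matched the upper bound for particular frequency sets. A formula for every set would have to account for cancellation at high frequencies.

\appendix
\section*{Appendix}

\section{Bessel Constant}\label{app:basis}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
Let $n=|S|$, and let $t_*$ be the midpoint of $S$. The number $T\beta(S)$ is the maximum of $\|\sum_{t\in S}a_tc_i(t)\|^2$ over banks $i$ and real coefficients with $\sum_ta_t^2=1$. Fix such a bank and such coefficients, and put
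\[
F(x)=\sum_{t\in S}a_te^{2\pi\ii x(t-t_*)/T},\qquad H=|F|^2 .
\]
The entry of $\sum_ta_tc_i(t)$ with frequency $f_k$ is the real part of a unimodular multiple of $F(f_k)$. Hence $\|\sum_ta_tc_i(t)\|^2\le\sum_kH(f_k)$, where $k$ runs over the bank.

The function $H$ has period $T$. By Parseval's identity, $\int_0^TH=T$ and $\int_0^T|F'|^2\le\pi^2(n-1)^2/T$. Thus $\int_0^T|H'|\le2\int_0^T|F||F'|\le2\pi(n-1)$.

Now average the inequality $H(f)\le H(x)+|\int_f^xH'|$ over $|x-f|\le R/2$. This gives
\[
H(f)\le\int_{f-R/2}^{f+R/2}\Big(\frac{H(x)}R+\frac{|H'(x)|}2\Big)\,dx .
\]
Modulo $T$, each point lies in at most $\nu(R)$ of the windows centered at the frequencies of the bank. Therefore $\sum_kH(f_k)\le\nu(R)\,(T/R+\pi(n-1))$. Dividing by $T$ proves the lemma.
\end{proof}

\section{Extremal Gradients}\label{app:grad}

\begin{proof}[Proof of Claim~\ref{cla:euler}]
Let $\omega=\pm\sqrt{1-e^{-s^2}}$. For $x\in[0,1]$ define
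\[
\alpha(x)=\frac{s\,e^{-s^2x/2}}\omega,\qquad r(x)=e^{s^2x/2}\Big(1+\frac{1-e^{-s^2x}}\omega\Big).
\]
Direct calculation gives $\int_0^1\alpha^2=1$, $r(0)=1$ and $r'=\frac{s^2}2r+s\alpha$. Since $1-e^{-s^2x}\le\omega^2<|\omega|$, the function $r$ is positive on $[0,1]$. Since $e^{s^2}(1-\omega^2)=1$, we have $r(1)=e^{s^2/2}(1+\omega)=G(s)^{\pm1}$.

Let the $t$-th coordinate of $z_0$ be $\alpha(\frac{t-1}T)/\sqrt T$, and put $Y_t=\|z_t\|^2$. Then $Y_0$ is a Riemann sum for $\int_0^1\alpha^2$, so $Y_0\to1$. In \eqref{eq:z}, coordinate $t$ does not change before step $t$. Hence
\[
Y_t=Y_{t-1}+\frac1T\Big(s^2Y_{t-1}+2s\,\alpha\big(\tfrac{t-1}T\big)\sqrt{Y_{t-1}}\Big).
\]
This is Euler's scheme for the equation $Y'=s^2Y+2s\alpha(x)\sqrt Y$, whose solution with $Y(0)=1$ is $r^2$. The right-hand side is smooth near the graph of $r^2$, because $r$ is positive. The scheme therefore converges, and $Y_T\to r(1)^2$.
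\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:chain}]
Let
\[
E_t=\frac1TC^{(t)}A_t=\frac\sigma T\sum_{j=1}^N\lambda_j(t)\,(c(t)\otimes e_j)\,w_{j-1}^\top .
\]
Then $w_0^\top E_t=0$, and $w_j^\top E_t=\psi_j(t)w_{j-1}^\top$ for $j\in[N]$. In particular, every product of $N+1$ of these matrices vanishes. So each $I+E_t$ is invertible, with a finite Neumann series. Expanding $J=(I+E_T)\cdots(I+E_1)$ and its inverse gives
\[
J=\sum_{n=0}^N\ \sum_{t_1<\dots<t_n}E_{t_n}\cdots E_{t_1},\qquad J^{-1}=\sum_{n=0}^N(-1)^n\sum_{t_1\ge\dots\ge t_n}E_{t_n}\cdots E_{t_1}.
\]
The row vector $w_N^\top E_{t_n}\cdots E_{t_1}$ is a multiple of $w_{N-n}^\top$. For $n=N$ the multiple is $\prod_j\psi_j(t_j)$. It follows that
\[
|w_N^\top J^{\pm1}w_0|=|\Psi_\pm|,\qquad w_0^\top J^{\pm1}w_0=w_N^\top J^{\pm1}w_N=1,\qquad w_0^\top J^{\pm1}w_N=0 .
\]
The first identity gives $\|J^{\pm1}\|\ge|\Psi_\pm|$. One of the two unit vectors $w=(w_0+w_N)/\sqrt2$ and $w=(w_0-w_N)/\sqrt2$ has $w^\top J^{\pm1}w=1+|\Psi_\pm|/2$, which gives the other bound.
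\end{proof}

\end{document}
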